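# WEAK COMPACTNESS AND THE EXISTENCE OF CONVERGENT ALGORITHMS FOR MONOTONE PROBLEMS IN SEPARABLE BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M$ be an arbitrary subset of a separable Banach space $E$. Suppose that a black-box algorithm converges weakly to the solution of every smooth convex minimization problem whose unique solution lies in $M$. We prove that $M$ is then covered by countably many weakly compact sets. The algorithm may be randomized and may use exact derivatives of all orders and exact Bregman resolvents. Conversely, under this condition on $M$, a shrinking Bregman projection algorithm converges strongly for every continuous monotone variational inequality with a solution in $M$. In particular, a convergent algorithm for all solvable problems of this kind exists if and only if $E$ is reflexive. For deterministic algorithms, we also show that uniform bounds on fluctuations characterize superreflexivity, and that uniformly bounded $q$-variation on uniquely solvable problems, $1<q<\infty$, characterizes the reflexive spaces with an equivalent $q$-asymptotically uniformly convex norm.

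**Keywords.** Bregman projection; Monotone operator; Reflexivity; Strong convergence; Szlenk index.

**2020 Mathematics Subject Classification.** 47H05, 46B10, 46B20, 90C25.

## 1. Introduction

Convex minimization problems, variational inequalities and monotone equilibrium problems are usually solved by iteration. In infinite dimensions the basic iterations may converge only weakly; see [1]-[3]. Hybrid and shrinking projection methods restore strong convergence, and their Bregman versions have been extended to reflexive Banach spaces; see [4]-[8]. Yuan [9] used such a method to find a common solution of a monotone inclusion and a generalized equilibrium problem. The Bregman function in [9] is bounded, uniformly convex and uniformly smooth on bounded sets, which forces the space to be superreflexive [10].

These results give sufficient conditions, while the counterexamples in [1]-[3] concern particular iterations. They leave open where *some* convergent algorithm exists. Reflexivity is commonly used to produce a solution, and one might hope to drop it when a unique solution is known to exist.

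We settle this question for separable spaces, in a black-box model that allows exact derivatives and exact Bregman resolvents. Suppose that the solution is known to lie in a set $M\subset E$, which need not be convex, closed or measurable.

1. A weakly convergent algorithm, deterministic or randomized, exists if and only if $M$ is covered by countably many weakly compact sets. In that case a shrinking Bregman projection algorithm converges strongly (Theorem 3.1). For $M=E$ the condition is reflexivity.
2. A deterministic strongly convergent algorithm with a uniformly bounded number of $\varepsilon$-fluctuations, for all problems with a solution in the unit ball, exists if and only if $E$ is superreflexive (Theorem 3.4).
3. For uniquely solvable problems and $1<q<\infty$, a deterministic strongly convergent algorithm whose $q$-variation is at most a constant times the norm of the solution exists if and only if $E$ is reflexive and has an equivalent $q$-asymptotically uniformly convex norm (Theorem 3.5).

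All the impossibility statements already hold for $C^\infty$ convex functions with Lipschitz gradient. They are the main contribution. The positive statements adapt the outer approximation arguments of [4]-[6], and we make no claim about their computational efficiency. Fluctuation and variation bounds are standard substitutes for rates of convergence when no uniform rate is available [11], [12].

The closest earlier result known to us concerns linear equations with noisy data: every injective bounded operator on a separable Banach space has a regularizable inverse exactly when the space is quasi-reflexive; see Vinokurov, Petunin and Plichko [13] and the survey [14]. Here the data are exact, the algorithm may depend on them arbitrarily, and the dividing line is reflexivity. Computability questions for fixed points, mainly in uniformly convex spaces, are studied in [15].

Our proofs use resisting oracles [16] and James' approach to weak compactness [17]. The covering argument is inspired by Kechris' work on $\sigma$-bounded sets [18] and by locking sequences in inductive inference [19]. The construction of a norm from an algorithm follows the pattern of Pisier's renorming theorem [20], with a duality step in the spirit of [21].

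Section 2 fixes the model and gives the lemmas. Section 3 contains the theorems.

## 2. Preliminaries

Throughout, $E\neq\{0\}$ is a separable real Banach space with closed unit ball $B_E$, regarded as a subspace of $E^{**}$. A subset of $E$ is called *small* if it is contained in a countable union of weakly compact sets.

For a finite or infinite sequence $(x_n)_{n\ge0}$, let $N_\varepsilon$ be the supremum of the integers $k$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_k<j_k$ with $\|x_{j_l}-x_{i_l}\|>\varepsilon$ for all $l$. The $q$-variation of the sequence is
$$V_q=\sup_{n_0<\dots<n_k}\Big(\sum_{l=1}^k\|x_{n_l}-x_{n_{l-1}}\|^q\Big)^{1/q}.$$
Sequences of iterates always start at $x_0=0$.

An equivalent norm $\nu$ on a reflexive space is *$q$-asymptotically uniformly convex* ($q$-AUC) if there is $c\in(0,1)$ such that
$$\liminf_{k\to\infty}\big(\nu(x+d_k)^q-c\,\nu(d_k)^q\big)\ge\nu(x)^q \tag{2.1}$$
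for every $x$ and every weakly null sequence $(d_k)$. For a weakly compact set $K$, the Szlenk derivative $s_\varepsilon(K)$ consists of the points of $K$ all of whose weak neighborhoods meet $K$ in a set of diameter greater than $\varepsilon$.

**Lemma 2.1.** (a) [22] *The space $E$ has an equivalent locally uniformly convex norm. If $E$ is reflexive, this norm can also be taken Fréchet smooth.*

(b) (Enflo, James; see [20]) *If $E$ is superreflexive, it has an equivalent uniformly convex norm. Otherwise, for every $m$ there are $y_1,\dots,y_m\in B_E$ and $e_1,\dots,e_m\in B_{E^*}$ with $\langle y_i,e_j\rangle=1/2$ for $j\le i$ and $\langle y_i,e_j\rangle=0$ for $j>i$.*

(c) [23] *If $E$ is reflexive and for each $\varepsilon>0$ some finite iterate $s_\varepsilon^k(B_E)$ is empty, then $E$ has an equivalent $q$-AUC norm for some $q\in(1,\infty)$.*

By a *monotone problem*, with solution set $S$, we mean one of the following.

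**(I)** Given a nonempty closed convex $C\subset E$ and a continuous monotone $B:C\to E^*$, find $z\in C$ with $\langle y-z,Bz\rangle\ge0$ for all $y\in C$.

**(II)** When $E$ is reflexive, find a common zero of finitely many maximal monotone operators. Here we put $C=E$.

Type (II) includes the problem of [9]. Indeed, the equilibrium problem there defines a maximal monotone operator with the same solutions and resolvents [24].

For type (I), take a dense sequence $(v_n)$ in $C$ and put $a_n=Bv_n$. For type (II), let $J$ be the duality mapping of the norm in Lemma 2.1(a). Use the operators $A$ in turn, and put $v_n=(J+A)^{-1}\zeta_n$ and $a_n=\zeta_n-Jv_n$, where the points $\zeta_n$ used with each operator are dense in $E^*$. These resolvents exist by [25].

A function $g=p+|\cdot|^2$ is called *admissible* if $|\cdot|$ is an equivalent locally uniformly convex norm, $p:E\to[0,\infty]$ is convex and lower semicontinuous with $p(0)=0$, and the sublevel sets of $g$ are weakly compact. We do not require $g$ to be finite or differentiable. Since $0\in\partial g(0)$, the Bregman distance from the origin is $D_g(x,0)=g(x)$, and $Proj^g_K0$ is the minimizer of $g$ on $K$. The shrinking Bregman projection algorithm is
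$$\begin{cases}C_0=E,\\ C_n=\{z\in C\cap C_{n-1}:\langle v_n-z,a_n\rangle\ge0\},\\ x_n=Proj^g_{C_n}0.\end{cases}\tag{2.2}$$
If $g\equiv\infty$ on $C_n$, we put $x_n=0$.

**Lemma 2.2.** *We have $\bigcap_nC_n=S$. If $g$ is admissible and finite at some point of $S$, then $x_n\to Proj^g_S0$ strongly.*

**Proof.** For type (I), the first assertion follows from continuity and Minty's lemma. For type (II), let $a\in Av$, and choose a subsequence of the points used with $A$ such that $\zeta_n\to\zeta=Jv+a$. In the norm that defines $J$, monotonicity gives
$$(|v_n|-|v|)^2\le\langle v_n-v,Jv_n-Jv\rangle\le\langle v_n-v,\zeta_n-\zeta\rangle .$$
Thus $(v_n)$ is bounded and the middle term tends to zero. Local uniform convexity gives $v_n\to v$, and then $a_n\to a$. Hence each $z\in\bigcap_nC_n$ satisfies $\langle v-z,a\rangle\ge0$ on the graph of $A$, so $0\in Az$ by maximality. The reverse inclusion follows from monotonicity.

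Put $\bar x=Proj^g_S0$. Then $g(x_n)\le g(\bar x)$, so $(x_n)$ lies in a weakly compact set. Every weak cluster point belongs to $S$ and minimizes $g$ there. By strict convexity, $x_n\rightharpoonup\bar x$. Both summands of $g$ are weakly lower semicontinuous, so $|x_n|\to|\bar x|$. Local uniform convexity now gives $x_n\to\bar x$. $\square$

We next describe the general algorithms to which our lower bounds apply. Let $\mathcal F$ be the class of convex $C^\infty$ functions $\psi:E\to[0,\infty)$ that have a $1$-Lipschitz gradient and vanish somewhere. Minimizing $\psi$ is the problem of type (I) with $C=E$ and $B=\nabla\psi$.

A *query* is a proper function $h:E\to(-\infty,\infty]$, convex and strictly convex on its domain, such that $h+\psi$ attains its infimum for every $\psi\in\mathcal F$. Its *center* $c(h)$ is the minimizer of $h$. The *answer* to $h$ consists of the point
$$u=\operatorname{argmin}(h+\psi)$$
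and the germ of $\psi$ at $u$. The indicator function of a point asks for the value and all derivatives of $\psi$ there. The query $r^{-1}D_g(\cdot,v)$ asks for a Bregman resolvent, and a convex constraint may be added to it.

An *algorithm* has a random seed. At step $n$ it chooses a query $h_n$, receives the answer with its point $u_n$, and outputs $x_n\in E$. Its choices are arbitrary functions of the seed and of the answers received so far. We assume only that $c(h_n)$, $u_n$ and $x_n$ are measurable in the seed for each fixed $\psi$. For a deterministic algorithm this is no restriction.

We say that the algorithm *locates* $z\in E$ if
$$\liminf_{n\to\infty}\mathbb P(x_n\in W)>\tfrac12$$
for every $\psi\in\mathcal F$ whose only minimizer is $z$ and every weakly open $W\ni z$. Weak convergence to $z$ with probability greater than $1/2$, for each such $\psi$, is sufficient.

All affine functions below are continuous and are extended weak\* continuously to $E^{**}$. For a finite or infinite sequence $\sigma=(\ell_1,\ell_2,\dots)$ of affine functions, let $\sigma|m$ be its initial segment of length $m$, and put
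$$Z(\sigma)=\{x\in E:\ell_i(x)\le0\text{ for all }i\}.$$
For finite $\sigma$ we also use the weak\* open set
$$H(\sigma)=\{\eta\in E^{**}:\ell_i(\eta)<0\text{ for all }i\}.$$

**Lemma 2.3.** *To every $\sigma$ with $Z(\sigma)\ne\emptyset$ one can assign $\psi_\sigma\in\mathcal F$ with zero set $Z(\sigma)$, so that the following holds. For each infinite $\sigma$ there are open sets $O_1\subset O_2\subset\cdots$ with union $E\setminus Z(\sigma)$ such that $\psi_\tau=\psi_\sigma$ on $O_m$ whenever $\tau$ extends $\sigma|m$ and $Z(\tau)\neq\emptyset$.*

**Proof.** Divide each $\ell_m$ by $1+|\ell_m(0)|+\|\nabla\ell_m\|$, so that $\|\nabla\ell_m\|\le1$ and $|\ell_m(x)|\le1+\|x\|$. Fix $\theta\in C^\infty(\mathbb R)$ vanishing on $(-\infty,0]$, with $\theta''$ positive on $(0,1)$, zero elsewhere, and of integral one. Then $0\le\theta'\le1$, and $0<\theta(t)\le t$ for $t>0$. Define
$$\psi_0=0,\qquad \psi_m=\psi_{m-1}+\varepsilon_m\,\theta(2^{-m}\ell_m-\psi_{m-1}),\tag{2.3}$$
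where $\varepsilon_m\in(0,1]$. The function $(a,b)\mapsto a+\varepsilon_m\theta(b-a)$ is convex and nondecreasing in $a$. Hence every $\psi_m$ is convex.

By induction, each derivative of $\psi_m$ of positive order has a bound independent of $\sigma$. We can therefore fix the numbers $\varepsilon_m$, independently of $\sigma$, so that the derivatives of $\psi_m-\psi_{m-1}$ of orders $1,\dots,m+1$ have norm at most $2^{-m}$. Also,
$$0\le\psi_m(x)-\psi_{m-1}(x)\le2^{-m}(1+\|x\|).$$
Let $\psi_\sigma$ be the last term or the limit of (2.3). It is convex and $C^\infty$, and its second derivative has norm at most one. It vanishes at $x$ exactly when all increments do, that is, when $x\in Z(\sigma)$.

Finally, put $O_m=\{x:\psi_m(x)>2^{-m}(1+\|x\|)\}$. These sets increase to $\{\psi_\sigma>0\}$. On $O_m$ every later increment in (2.3) vanishes, whichever affine functions are used. $\square$

**Lemma 2.4.** *Fix an algorithm and a countable set $\mathcal L$ of affine functions. There is a Borel probability measure $\mu$ on $E$ with the following property. Let $\sigma$ be an infinite sequence in $\mathcal L$ with $Z(\sigma)\neq\emptyset$ and $\mu(Z(\sigma))=0$, and let $n\ge1$ and $\delta>0$. Then for all large $m$ there is an event of probability greater than $1-\delta$ on which $x_1,\dots,x_n$ are the same for all $\psi_\tau$ such that $\tau$ extends $\sigma|m$ and $Z(\tau)\ne\emptyset$. The further terms of $\tau$ need not belong to $\mathcal L$.*

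**Proof.** We use two observations about the answer $u$ to a query $h$. First, if another member of $\mathcal F$ agrees with $\psi$ near $u$, it gives the same answer, because local minima of convex functions are global. Second, if $\psi(u)=0$, then $u=c(h)$. Indeed, $\nabla\psi(u)=0$ in this case, so otherwise a short step from $u$ toward $c(h)$ would decrease $h+\psi$.

Consider the centers $c(h_k)$, $k\ge1$, in the runs on all $\psi_\tau$ with $\tau$ a finite sequence in $\mathcal L$ and $Z(\tau)\ne\emptyset$. These are countably many random variables. Let $\mu$ be a convex combination of their laws with positive weights. If $\mu(Z(\sigma))=0$, then almost surely none of them lies in $Z(\sigma)$.

Fix such a seed and run the algorithm on $\psi_\sigma$. We claim that $u_k\notin Z(\sigma)$ for all $k$. If this holds for the indices below $k$, then $u_1,\dots,u_{k-1}\in O_m$ for some $m$. By the first observation, the run on $\psi_{\sigma|m}$ makes the same query $h_k$. Thus $c(h_k)\notin Z(\sigma)$, and the second observation proves the claim.

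The events $\{u_1,\dots,u_n\in O_m\}$ therefore increase to an event of probability one. On the $m$th event, the first $n$ answers are the same for all extensions of $\sigma|m$. $\square$

Call a countable set $\mathcal L$ of affine functions *separating* if, for all distinct $d,y\in E$, some $\ell\in\mathcal L$ satisfies $\ell(d)<0<\ell(y)$. For example, let $D\subset E^*$ be a countable symmetric set that separates the points of $E$. Then the functions $e-r$ with $e\in D$ and $r\in\mathbb Q$ form a separating set.

Given a separating $\mathcal L$, a finite $\sigma$ and $d\in H(\sigma)\cap E$, we *complete $\sigma$ at $d$* by appending an infinite list of all $\ell\in\mathcal L$ with $\ell(d)<0$. The resulting sequence $\sigma'$ satisfies $Z(\sigma')=\{d\}$, and $d\in H(\sigma'|m)$ for all $m$.

**Lemma 2.5.** *Let $\xi,\eta\in E^{**}$, and suppose that the segment $[\xi,\eta]$ does not meet $E$. Then there is a weak\* null sequence $(f_j)$ in $E^*$ with $\langle\xi,f_j\rangle>1$ and $\langle\eta,f_j\rangle>1$ for all $j$. There is also a separating set all of whose members are negative at $\xi$ and at $\eta$.*

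**Proof.** By the Hahn-Banach theorem, some $\Phi\in E^{***}$ vanishes on $E$ and exceeds $1$ at $\xi$ and $\eta$. Let $(y_i)$ be dense in $E$. Goldstine's theorem gives $f_j\in E^*$, with $\|f_j\|\le\|\Phi\|$, that exceeds $1$ at $\xi$ and $\eta$ and satisfies $|\langle y_i,f_j\rangle|<1/j$ for $i\le j$. This sequence is weak\* null.

Let $\mathcal L$ consist of those functions $e-r-\lambda f_j$, with $e\in D$, $r\in\mathbb Q$ and positive integers $\lambda,j$, that are negative at $\xi$ and $\eta$. Given $d\ne y$, choose $e$ and $r$ with $\langle d,e\rangle<r<\langle y,e\rangle$. Then choose $\lambda>\max\{\langle\xi,e\rangle,\langle\eta,e\rangle\}-r$. The function $e-r-\lambda f_j$ belongs to $\mathcal L$ for every $j$. For large $j$ it is negative at $d$ and positive at $y$. $\square$

## 3. Main results

**Theorem 3.1.** *Let $E$ be a separable Banach space and let $M\subset E$ be any set. The following are equivalent.*

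(i) *$M$ is contained in a countable union of weakly compact sets.*

(ii) *There is an admissible $g$, finite on $M$, such that (2.2) converges strongly to $Proj^g_S0$ for every monotone problem with $S\cap M\ne\emptyset$.*

(iii) *Some deterministic algorithm converges strongly to the minimizer of every $\psi\in\mathcal F$ whose minimizer is unique and belongs to $M$.*

(iv) *Some algorithm, possibly randomized, locates every point of $M$.*

**Proof.** Assume (i), say $M\subset\bigcup_jK_j$ with each $K_j$ weakly compact. Choose $\lambda_j>0$ with $\lambda_jK_j\subset j^{-1}B_E$. The set $\{0\}\cup\bigcup_j\lambda_jK_j$ is weakly compact. By Krein's theorem, so is its closed absolutely convex hull. Let $p$ be the square of the Minkowski functional of this hull, and let $|\cdot|$ be given by Lemma 2.1(a). Then $g=p+|\cdot|^2$ is admissible and finite on $M$, and Lemma 2.2 gives (ii). The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are immediate.

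To prove (iv) $\Rightarrow$ (i), fix an algorithm and let $G$ be the set of points that it locates. We show that $G$ is small. Call $\xi\in E^{**}\setminus E$ a *remote point* if each weak\* neighborhood of $\xi$ contains uncountably many points of $G$. The points of $G$ near a remote point will serve as false solutions, toward which the algorithm is drawn infinitely often.

*Step 1. If $R\subset G$ is bounded and not small, its weak\* closure in $E^{**}$ contains a remote point.*

Remove from $R$ all points that have a norm neighborhood meeting $R$ in a countable set. By separability, only countably many points are removed. The remaining set $R_0$ is not relatively weakly compact, so its weak\* closure contains some $\xi\notin E$. Each weak\* open neighborhood of $\xi$ contains a ball about a point of $R_0$, and hence uncountably many points of $R$.

In Steps 2 and 3 we fix a remote point $\xi$. Apply Lemma 2.5 with $\eta=\xi$ to obtain $(f_j)$ and a separating set $\mathcal L_0=\{\ell^1,\ell^2,\dots\}$. Put
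$$W_k=\{\eta\in E^{**}:\langle\eta,f_j\rangle>1\text{ for }j\le k\}.$$
Call a finite sequence $\tau$ *$k$-misleading* if $\xi\in H(\tau)$ and there is $n\ge k$ such that
$$\mathbb P(x_n\in W_k)>\tfrac12$$
in the run on $\psi_\rho$, for every extension $\rho$ of $\tau$ with $Z(\rho)\neq\emptyset$. For finite $\sigma$ with $\xi\in H(\sigma)$, let $U(\sigma,k)$ be the union of the sets $H(\tau)$ over all $k$-misleading extensions $\tau$ of $\sigma$. This set is weak\* open.

*Step 2. If $\xi,\eta\in H(\sigma)$ and $[\xi,\eta]\cap E=\emptyset$, then $\eta\in U(\sigma,k)$.*

Take a separating set $\mathcal L$ whose members are negative at $\xi$ and $\eta$. Let $\mu$ be the measure of Lemma 2.4 for $\mathcal L$ together with the terms of $\sigma$. The set $H(\sigma)\cap W_k$ is a weak\* neighborhood of $\xi$, and $\mu$ has only countably many atoms. Hence there is
$$d\in G\cap H(\sigma)\cap W_k\quad\text{with}\quad\mu(\{d\})=0.$$
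Complete $\sigma$ at $d$, using $\mathcal L$, to a sequence $\sigma'$. The only minimizer of $\psi_{\sigma'}$ is $d$. Since $d\in G$, there is $n\ge k$ with $\mathbb P(x_n\in W_k)>1/2$ in this run. By Lemma 2.4, a sufficiently long initial segment $\tau$ of $\sigma'$ is $k$-misleading. All its terms are negative at $\eta$, so $\eta\in H(\tau)\subset U(\sigma,k)$.

*Step 3. The set $G$ is covered by countably many bounded subsets of $E$ whose weak\* closures lie in $E-[0,\infty)\xi$.*

For finite $\sigma$ with $\xi\in H(\sigma)$, and positive integers $k,r$, put
$$R(\sigma,k,r)=\{x\in rB_E:\ell(x)\le-1/r\text{ for every term }\ell\text{ of }\sigma\}\setminus U(\sigma,k).$$
Every $\eta$ in the weak\* closure of this set belongs to $H(\sigma)\setminus U(\sigma,k)$. By Step 2, $(1-t)\xi+t\eta\in E$ for some $t\in[0,1]$. Since $\xi\notin E$, we have $t>0$. Thus $\eta\in E-[0,\infty)\xi$.

It remains to select countably many $\sigma$. Since $E$ is separable, there is a countable family $\mathcal T(\sigma,k)$ of $k$-misleading extensions $\tau$ of $\sigma$ such that the sets $H(\tau)$ cover $U(\sigma,k)\cap E$. Let $\Sigma$ be the smallest family that contains the empty sequence and is closed under two operations: appending a member of $\mathcal L_0$, and passing from $\sigma$ to a member of some $\mathcal T(\sigma,k)$. Then $\Sigma$ is countable, and $\xi\in H(\sigma)$ for all $\sigma\in\Sigma$.

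Let $z\in E$ lie in none of the sets $R(\sigma,k,r)$ with $\sigma\in\Sigma$. We show that $z\notin G$. Let $\sigma_0$ be empty, and suppose that $\sigma_{k-1}\in\Sigma$ satisfies $z\in H(\sigma_{k-1})$. Taking $r$ large shows that $z\in U(\sigma_{k-1},k)$. Choose $\tau_k\in\mathcal T(\sigma_{k-1},k)$ with $z\in H(\tau_k)$. If $\ell^k(z)<0$, let $\sigma_k$ be $\tau_k$ followed by $\ell^k$. Otherwise let $\sigma_k=\tau_k$.

The union $\sigma$ of these sequences satisfies $Z(\sigma)=\{z\}$, because $\mathcal L_0$ is separating. As $(f_j)$ is weak\* null, there is $j$ such that $W=\{x\in E:\langle x,f_j\rangle<1\}$ contains $z$. For each $k\ge j$, the set $W$ misses $W_k$, and $\sigma$ extends the $k$-misleading sequence $\tau_k$. Hence $\mathbb P(x_n\in W)<1/2$ for infinitely many $n$ in the run on $\psi_\sigma$. Therefore $z\notin G$.

*Step 4. The set $G$ is small.*

Suppose that it is not. Then some bounded part of $G$ is not small, and Step 1 gives a remote point $\xi$. By Step 3, there is a bounded set $R\subset G$ that is not small and whose weak\* closure lies in $E-[0,\infty)\xi$. Applying Step 1 to $R$, we obtain a second remote point $\xi'=y-t\xi$ with $y\in E$ and $t>0$.

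Now apply Step 3 to $\xi'$. It covers $G$ by bounded sets $R_i'$ whose weak\* closures lie in
$$E-[0,\infty)\xi'=E+[0,\infty)\xi.$$
Since $\xi\notin E$, the sets $E-[0,\infty)\xi$ and $E+[0,\infty)\xi$ intersect exactly in $E$. Thus each $R\cap R_i'$ is bounded and has its weak\* closure in $E$, so it is relatively weakly compact. It follows that $R$ is small, a contradiction. $\square$

**Corollary 3.2.** *A closed convex subset of a separable Banach space $E$ satisfies the conditions of Theorem 3.1 if and only if its bounded subsets are relatively weakly compact. In particular, the conditions hold for $M=E$, or for $M=B_E$, if and only if $E$ is reflexive. If $E$ is not reflexive, every algorithm locates only a meager set of points.*

**Proof.** Let $M$ be nonempty, closed, convex and small. By Baire's theorem, some $y\in M$ has a relatively weakly compact norm neighborhood in $M$. A homothety centered at $y$ maps any given bounded subset of $M$ into this neighborhood. The converse is clear. Finally, weakly compact sets are nowhere dense in a nonreflexive space. $\square$

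**Remark 3.3.** In $\ell^1$, Schur's theorem turns condition (i) into containment in a $\sigma$-compact set. In $L^1(0,1)$, the theorems of Dunford-Pettis and de la Vallée Poussin turn it into an entropy-type condition: there is one nondecreasing $\Psi:[0,\infty)\to[0,\infty)$ with $\Psi(t)/t\to\infty$ such that $\int\Psi(|z|)<\infty$ for all $z\in M$. The theorem concerns prior information about the solution. It does not exclude methods that use additional structure of the problem, such as weak\* lower semicontinuity in a dual space.

We turn to quantitative convergence. From now on algorithms are deterministic. A *position* is a pair $(\sigma,n)$, with $\sigma$ finite and $Z(\sigma)\ne\emptyset$, such that $x_0,\dots,x_n$ are the same for all $\psi_\tau$ with $\tau$ extending $\sigma$ and $Z(\tau)\ne\emptyset$. The pair $(\emptyset,0)$ is a position. In the situation of Lemma 2.4, $(\sigma|m,n)$ is a position for all large $m$.

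**Theorem 3.4.** *A separable Banach space $E$ is superreflexive if and only if there are a deterministic algorithm and a function $b:(0,\infty)\to\mathbb N$ with the following property: for every $\psi\in\mathcal F$ with a minimizer in $B_E$, the iterates converge strongly to a minimizer and satisfy $N_\varepsilon\le b(\varepsilon)$ for all $\varepsilon>0$. In that case (2.2), with a suitable $g$, has this property for all monotone problems with a solution in $B_E$.*

**Proof.** Suppose that $E$ is superreflexive, and take $g=|\cdot|^2$ for an equivalent uniformly convex norm. Lemma 2.2 gives convergence. The values $g(x_n)$ are nondecreasing and at most $\sup_{B_E}g$. For $i<j$ the midpoint of $x_i$ and $x_j$ lies in $C_i$, so
$$g(x_j)-g(x_i)\ge g(x_i)+g(x_j)-2g\big(\tfrac{x_i+x_j}2\big).$$
If $\|x_j-x_i\|>\varepsilon$, uniform convexity bounds the right side below by some $\delta(\varepsilon)>0$ independent of the problem. Hence $N_\varepsilon\le\sup_{B_E}g/\delta(\varepsilon)$.

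Suppose now that $E$ is not superreflexive, and consider an algorithm with the stated convergence property. Let $m=2^k$, and take $y_i,e_j$ from Lemma 2.1(b). Let $\mu$ be the measure of Lemma 2.4 for the functions $\pm e_j-r$ with $r\in\mathbb Q$. Choose $t\in(0,1)$ so that all the hyperplanes $\{e_j=t/4\}$ and $\{e_j=(1+t)/4\}$ are $\mu$-null. The points $z_i=(y_i+ty_m)/2$ belong to $B_E$, and
$$\langle z_i,e_j\rangle=\begin{cases}t/4,&i<j,\\(1+t)/4,&i\ge j.\end{cases}$$

We maintain a position $(\sigma,n)$ and an interval $I$ of indices with $z_i\in H(\sigma)$ for $i\in I$. Initially these are $(\emptyset,0)$ and $\{1,\dots,m\}$. Let $j$ be the first index in the upper half of $I$. Choose $a\in\{t/4,(1+t)/4\}$ with $|\langle x_n,e_j\rangle-a|\ge1/8$, and let $I'$ be the half of $I$ on which $\langle z_i,e_j\rangle=a$.

Append to $\sigma$ the functions $e_j-r$ for all rational $r>a$ and $r-e_j$ for all rational $r<a$. The resulting zero set lies in the $\mu$-null hyperplane $\{e_j=a\}$ and contains $z_i$ for $i\in I'$. By convergence, there is $n'>n$ with $|\langle x_{n'},e_j\rangle-a|<1/16$. Lemma 2.4 gives a position $(\tau,n')$, where $\tau$ extends $\sigma$ and $z_i\in H(\tau)$ for $i\in I'$. Moreover, $\|x_{n'}-x_n\|>1/16$.

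After $k$ such steps we obtain a function in $\mathcal F$ with a minimizer in $B_E$ and $N_{1/16}\ge k$. Since $k$ is arbitrary, no bound $b$ exists. $\square$

When the solution is known to be unique, superreflexivity is no longer needed, and the admissible variation exponents can be determined exactly.

**Theorem 3.5.** *Let $E$ be a separable Banach space and let $1<q<\infty$. The following are equivalent.*

(i) *$E$ is reflexive and has an equivalent $q$-AUC norm.*

(ii) *There are a deterministic algorithm and $K<\infty$ such that, for every $\psi\in\mathcal F$ with a unique minimizer $z$, the iterates converge strongly to $z$ and satisfy $V_q\le K\|z\|$.*

*Under (i), these conclusions hold for every uniquely solvable monotone problem, with iterates selected from (2.2) by the test (3.1) below.*

**Proof.** Assume (i), and let $\nu$ and $c$ be as in (2.1). Run (2.2) with $g=|\cdot|^2$, where $|\cdot|$ is given by Lemma 2.1(a). Then $\bigcap_nC_n=\{z\}$ and $x_n\to z$. Put $n_0=0$ and $y_0=0$. For $k\ge1$, let $n_k$ be the first $n>n_{k-1}$ such that
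$$\nu(v)^q-c\,\nu(v-x_n)^q\ge(1-2^{-k})\,\nu(x_n)^q\qquad\text{for all }v\in C_n,\tag{3.1}$$
and put $y_k=x_{n_k}$. At each step, output the last $y_k$ found. The test uses only the answers already received. If $z=0$, all outputs are zero, so suppose that $z\ne0$.

Each $n_k$ is finite. Otherwise, for all large $n$ some $w_n\in C_n$ violates (3.1). Since $c<1$, the sequence $(w_n)$ is bounded. Its only weak cluster point is $z$, so $w_n\rightharpoonup z$. Using $x_n\to z$ and (2.1), we obtain $\nu(z)^q\le(1-2^{-k})\nu(z)^q$, a contradiction. Hence the outputs converge to $z$.

Taking $v=z$ in (3.1) gives $\nu(y_k)^q\le2\nu(z)^q$. Taking $v=y_l$ with $l>k$ gives
$$c\,\nu(y_l-y_k)^q\le\nu(y_l)^q-\nu(y_k)^q+2^{-k}\nu(y_k)^q,$$
which also holds for $k=0$. Summing along any increasing sequence of indices, we find that the $q$-variation in the norm $\nu$ is at most $(4/c)^{1/q}\nu(z)$. This proves (ii) and the last assertion.

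Now assume (ii). By Corollary 3.2, $E$ is reflexive. Fix a separating set $\mathcal L$ and its measure $\mu$, and consider only positions whose terms lie in $\mathcal L$. Completing at $z$ and using Lemma 2.4 gives the following property.

> **(P)** Let $(\sigma,n)$ be a position, let $z\in H(\sigma)$ satisfy $\mu(\{z\})=0$, and let $\delta>0$. Then there is a position $(\tau,n')$ such that $\tau$ extends $\sigma$, $n'>n$, $z\in H(\tau)$ and $\|x_{n'}-z\|<\delta$.

Put $L=(2K)^q$ and define
$$\gamma(x)=\sup\big\{|t|^q\,V_q(x_0,\dots,x_n,z)^q-L\|x-tz\|^q\big\}.\tag{3.2}$$
The supremum runs over all real $t\neq0$, all positions $(\sigma,n)$ with their iterates $x_0,\dots,x_n$, and all $z\in H(\sigma)$. The expression is continuous in $z$ and $H(\sigma)$ is open, so the supremum is unchanged if we require $\mu(\{z\})=0$.

Completing $\sigma$ at $z$ produces a run that converges to $z$. Therefore $V_q(x_0,\dots,x_n,z)\le K\|z\|$. Together with the choice $(\sigma,n)=(\emptyset,0)$, $t=1$, $z=x$, this shows that
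$$\|x\|^q\le\gamma(x)\le L\|x\|^q.$$
It is also clear that $\gamma(\lambda x)=|\lambda|^q\gamma(x)$ for real $\lambda$.

Next, we prove that every weakly null sequence $(d_k)$ satisfies
$$\liminf_{k\to\infty}\big(\gamma(x+d_k)-\|d_k\|^q\big)\ge\gamma(x).\tag{3.3}$$
Fix $t$, $(\sigma,n)$ and $z$ as in (3.2), with $\mu(\{z\})=0$, and apply (P). For large $k$ we have $z+d_k/t\in H(\tau)$. Using this point and the position $(\tau,n')$ in (3.2), we get
$$\gamma(x+d_k)\ge|t|^q\,V_q(x_0,\dots,x_n,x_{n'})^q+\|d_k+t(z-x_{n'})\|^q-L\|x-tz\|^q.$$
Subtract $\|d_k\|^q$ and take the lower limit in $k$. Since $(d_k)$ is bounded, we may then let $\delta\to0$. Taking the supremum proves (3.3).

Finally, we convexify $\gamma$. Its biconjugate $\gamma^{**}$ is convex and has the same bounds and homogeneity. Hence $\nu=(\gamma^{**})^{1/q}$ is an equivalent norm. To prove (2.1), it suffices to show that
$$\liminf_{k\to\infty}\gamma^{**}(x+d_k)\ge\gamma^{**}(x)+(s/4)^q\tag{3.4}$$
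whenever $d_k\rightharpoonup0$ and $\|d_k\|\to s$.

Pass to a subsequence realizing the lower limit. Choose $e_k\in B_{E^*}$ with $\langle d_k,e_k\rangle=\|d_k\|$, and pass to a further subsequence so that $e_k\rightharpoonup e$. Put $\lambda=(s/4)^{q-1}$ and $b_k=\lambda(e_k-e)/2$. Then
$$b_k\rightharpoonup0,\qquad\|b_k\|\le\lambda,\qquad\langle d_k,b_k\rangle\to2(s/4)^q.$$
Fix $a\in E^*$, and choose $w_k$ attaining the supremum that defines $\gamma^*(a+b_k)$ up to $1/k$. The sequence $(w_k)$ is bounded because $q>1$. Along any subsequence with $w_k\rightharpoonup w$, inequality (3.3) gives
$$\gamma^*(a+b_k)\le\langle w,a\rangle-\gamma(w)+\lambda\|w_k-w\|-\|w_k-w\|^q+o(1).$$
Since $\lambda r-r^q\le(s/4)^q$ for all $r\ge0$, it follows that $\limsup_k\gamma^*(a+b_k)\le\gamma^*(a)+(s/4)^q$. Consequently,
$$\begin{aligned}\liminf_k\gamma^{**}(x+d_k)&\ge\liminf_k\big(\langle x+d_k,a+b_k\rangle-\gamma^*(a+b_k)\big)\\&\ge\langle x,a\rangle-\gamma^*(a)+(s/4)^q.\end{aligned}$$
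Taking the supremum over $a$ proves (3.4). $\square$

**Corollary 3.6.** *Let $E$ be a separable Banach space, and consider the functions in $\mathcal F$ whose minimizer is unique and belongs to $B_E$. A deterministic algorithm that converges strongly to the minimizer of each of them, with $N_\varepsilon$ uniformly bounded for each $\varepsilon>0$, exists if and only if $E$ is reflexive and has an equivalent $q$-AUC norm for some $q\in(1,\infty)$.*

**Proof.** Sufficiency follows from Theorem 3.5 and the inequality $\varepsilon^qN_\varepsilon\le V_q^q$.

Conversely, suppose that such an algorithm exists. Then $E$ is reflexive by Corollary 3.2, and (P) holds for $z\in B_E$. Put $K_j=s_\varepsilon^j(\frac12B_E)$ and $\delta=\min\{\varepsilon/8,1/2\}$, and suppose that $y_0\in K_k$.

Assume that we have $y_j\in K_{k-j}$, a position $(\sigma,n)$, and a vector $w$ with $\|w\|<\delta$ and $y_j+w\in H(\sigma)$. Initially we take $(\emptyset,0)$ and $w=0$. After a small change of $w$, the point $y_j+w$ is not an atom of $\mu$. Property (P) gives a later position $(\tau,n')$ with $y_j+w\in H(\tau)$ and $\|x_{n'}-y_j\|<\delta$. If $j<k$, the weak neighborhood $H(\tau)-w$ of $y_j$ contains some $y_{j+1}\in K_{k-j-1}$ with $\|y_{j+1}-y_j\|>\varepsilon/2$, and we continue.

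Completing the last position at $y_k+w$ yields a problem of the given class with $N_{\varepsilon/4}\ge k$. Hence $K_k$ is empty for large $k$. After rescaling, Lemma 2.1(c) completes the proof. $\square$

**Remark 3.7.** For $1<p<\infty$, Theorem 3.5(ii) holds in $\ell^p$ exactly when $q\ge p$, and in $L^p(0,1)$ exactly when $q\ge\max\{2,p\}$. The three levels of convergence obtained above are distinct. The $\ell^2$-sum of the spaces $\ell^n$, $n\ge2$, is reflexive but has no equivalent $q$-AUC norm for any $q$. It therefore admits strongly convergent algorithms, but no deterministic one with uniform fluctuation bounds. The $\ell^2$-sum of the finite-dimensional spaces $\ell^\infty_n$ is reflexive and $2$-AUC but not superreflexive. There such bounds are possible for uniquely solvable problems and impossible for all solvable problems.

## REFERENCES

[1] O. Güler, On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optim. 29 (1991), 403-419.

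[2] H.S. Hundal, An alternating projection that does not converge in norm, Nonlinear Anal. 57 (2004), 35-61.

[3] H.H. Bauschke, T.T. Tung, Cesàro means of firmly nonexpansive iterates need not converge strongly, arXiv:2605.25491 (2026).

[4] P.L. Combettes, Strong convergence of block-iterative outer approximation methods for convex optimization, SIAM J. Control Optim. 38 (2000), 538-565.

[5] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276-286.

[6] Y. Kimura, W. Takahashi, On a hybrid method for a family of relatively nonexpansive mappings in a Banach space, J. Math. Anal. Appl. 357 (2009), 356-363.

[7] S. Reich, S. Sabach, Two strong convergence theorems for Bregman strongly nonexpansive operators in reflexive Banach spaces, Nonlinear Anal. 73 (2010), 122-135.

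[8] P.L. Combettes, Q.V. Nguyen, Solving composite monotone inclusions in reflexive Banach spaces by constructing best Bregman approximations from their Kuhn-Tucker set, J. Convex Anal. 23 (2016), 481-510.

[9] Q. Yuan, Convergence of a Bregman projection algorithm for monotone operators in Banach spaces, Commun. Optim. Theory 2016 (2016), Article ID 23.

[10] J. Borwein, A.J. Guirao, P. Hájek, J. Vanderwerff, Uniformly convex functions on Banach spaces, Proc. Amer. Math. Soc. 137 (2009), 1081-1091.

[11] U. Kohlenbach, P. Safarik, Fluctuations, effective learnability and metastability in analysis, Ann. Pure Appl. Logic 165 (2014), 266-304.

[12] J. Avigad, J. Rute, Oscillation and the mean ergodic theorem for uniformly convex Banach spaces, Ergodic Theory Dynam. Systems 35 (2015), 1009-1027.

[13] V.A. Vinokurov, Yu.I. Petunin, A.N. Plichko, Measurability and regularizability of mappings inverse to continuous linear operators, Mat. Zametki 26 (1979), 583-591.

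[14] M.I. Ostrovskii, Weak\* sequential closures in Banach space theory and their applications, In: General Topology in Banach Spaces, Nova Science, New York, 2001.

[15] E. Neumann, Computational problems in metric fixed point theory and their Weihrauch degrees, Log. Methods Comput. Sci. 11 (2015), no. 4.

[16] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[17] R.C. James, Weak compactness and reflexivity, Israel J. Math. 2 (1964), 101-119.

[18] A.S. Kechris, On a notion of smallness for subsets of the Baire space, Trans. Amer. Math. Soc. 229 (1977), 191-207.

[19] L. Blum, M. Blum, Toward a mathematical theory of inductive inference, Inform. Control 28 (1975), 125-155.

[20] G. Pisier, Martingales in Banach Spaces, Cambridge University Press, Cambridge, 2016.

[21] G. Godefroy, N.J. Kalton, G. Lancien, Szlenk indices and uniform homeomorphisms, Trans. Amer. Math. Soc. 353 (2001), 3895-3918.

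[22] R. Deville, G. Godefroy, V. Zizler, Smoothness and Renormings in Banach Spaces, Longman, Harlow, 1993.

[23] H. Knaust, E. Odell, Th. Schlumprecht, On asymptotic structure, the Szlenk index and UKK properties in Banach spaces, Positivity 3 (1999), 173-199.

[24] K. Aoyama, Y. Kimura, W. Takahashi, Maximal monotone operators and maximal monotone functions for equilibrium problems, J. Convex Anal. 15 (2008), 395-409.

[25] R.T. Rockafellar, On the maximality of sums of nonlinear monotone operators, Trans. Amer. Math. Soc. 149 (1970), 75-88.
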